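\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[font=small]{caption}
\usepackage{tikz}
\usetikzlibrary{automata}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\class}[1]{\ensuremath{\mathbb{#1}}}
\newcommand{\DM}{\class{DM}}
\newcommand{\A}{\mathcal{A}}

\title{Informative Right Congruences in Every Wagner Class:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The right congruence of a regular $\omega$-language is informative if the automaton it induces can be made into an acceptor for the language. Angluin and Fisman showed that every class $\DM^p_{n,m}$ of the Wagner hierarchy has such a language, over two letters, that belongs to no lower class. The language can also be taken to be respective of its right congruence.

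How much has to be checked once a witness has been located in the hierarchy? We show that for a suitable witness almost nothing does. The computation that locates it also tells its states apart, so no distinguishing $\omega$-words are needed. It is respective, and even non-counting, because both letters preserve a linear order on the states. One automaton serves for all three values of $p$.
\end{abstract}

\section{Introduction}

By the Myhill--Nerode theorem, the states of the minimal automaton for a regular language of finite words are the classes of its right congruence. For $\omega$-languages this fails. The set of words with infinitely many $a$'s, for instance, has a single class, but has no one-state parity or Muller acceptor. The languages that do have a parity, Muller or transition-table acceptor on their right congruence form the classes \class{IP}, \class{IM} and \class{IT}, and their right congruence is called \emph{informative}. Such languages are of interest in learning and minimization~\cite{AF22,LS22}.

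Staiger~\cite{Staiger83} proved that all weak regular $\omega$-languages are in \class{IM}. These lie at the bottom of the hierarchy by which Wagner~\cite{Wagner79} measures the complexity of regular $\omega$-languages. The main theorem of Angluin and Fisman~\cite[Props.~11 and~16]{AF18} is that informative languages occur throughout the hierarchy: each class $\DM^p_{n,m}$ contains a language over $\{a,b\}$ that is in no lower class, is in $\class{IP}\cap\class{IM}\cap\class{IT}$, and satisfies a further condition, that of being \emph{respective} of its right congruence.\footnote{As reported in~\cite{AF18}, Maler and Staiger~\cite{MS97} mention a similar statement about informative languages without proof, and attribute it to N.~Gutleben.}

The proof in~\cite{AF18} uses an automaton arranged in rows, where $b$ advances and $a$ returns to the start of the row. The Wagner class of this automaton is stated without calculation. Its states are then separated by families of $\omega$-words, which depend on the position of one state and on the parity of the row of the other. Respectiveness is argued from the lengths of the blocks of $b$'s in the input. The case $p=\pm$ is left to the reader.

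We keep the rows of~\cite{AF18}, and the use of powers of $b$ to shift states, and replace both verifications. The main observation is that \emph{the hierarchy itself separates the states}. Each row occupies a different position in the hierarchy, so states in different rows accept different languages, and two states of one row can be shifted into different rows. Thus locating the witness, which has to be done in any case, also shows that it is informative. We also place the rows and their mirror image on a single line. The three values of $p$ then become three choices of initial state, and both letters become nondecreasing maps. Respectiveness follows from the classical observation that order-preserving automata cannot count (see~\cite{ST74} and~\cite[Sec.~4.1]{BL11}). The only outside result we use is that the Wagner hierarchy is well defined, on which~\cite{AF18} relies too.

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:informative} constructs the witnesses and shows that they are informative, Section~\ref{sec:respective} shows that they are respective, and Section~\ref{sec:discussion} closes with some remarks.

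\section{Preliminaries}
\label{sec:prelim}

Throughout, $\Sigma=\{a,b\}$, and $[i..j]$ is the set of integers from $i$ to $j$.

\paragraph*{Automata and acceptors}
All automata are finite, deterministic and complete, with initial state $\lambda$ and transition function $\delta$, extended to finite words. A \emph{loop} is the set of states visited infinitely often by the run on some $\omega$-word. In particular, loops are reachable from $\lambda$. A \emph{Muller} acceptor declares each loop accepting or rejecting, and accepts the words whose loop is accepting. A \emph{transition-table} acceptor does the same with the sets of transitions taken infinitely often. A \emph{parity} acceptor gives each state $q$ an integer color $\kappa(q)$, and a loop is accepting if its largest color is odd.\footnote{To use the smallest color instead, as in~\cite{AF18}, replace $\kappa$ by $c-\kappa$ for a large even $c$.} A parity acceptor can thus be read as a Muller acceptor, and a Muller acceptor as a transition-table acceptor, on the same automaton.

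We write $L_q$ for the language accepted when $q$ is made the initial state. For every $x\in\Sigma^*$,
\begin{equation}\label{eq:residual}
L_{\delta(q,x)}=\{w\in\Sigma^\omega \mid xw\in L_q\}.
\end{equation}

\paragraph*{The Wagner hierarchy}
A \emph{chain with $k$ alternations} is a sequence of loops $S_0\subset S_1\subset\dots\subset S_k$ that are alternately accepting and rejecting. Its \emph{polarity} is $+$ if $S_0$ is accepting and $-$ otherwise. Let $n\ge0$ be the largest number of alternations in a chain of a given acceptor. A \emph{superchain} is a sequence of chains with $n$ alternations, in which each chain after the first is reachable from its predecessor and has the opposite polarity. Let $m\ge1$ be the largest number of chains in a superchain. Let $p$ be $+$ or $-$ if all superchains with $m$ chains begin with that polarity, and $\pm$ if both polarities occur. We call $(n,m,p)$ the \emph{type} of the acceptor.

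\begin{proposition}[Wagner~\cite{Wagner79}; see also {\cite[Ch.~V]{PP04}}]\label{prop:wagner}
Muller acceptors for the same language have the same type.
\end{proposition}

We may therefore speak of the type of a regular $\omega$-language. A type $(n',m',p')$ is \emph{lower} than $(n,m,p)$ if $(n',m')$ precedes $(n,m)$ lexicographically, or if these pairs are equal, $p=\pm$ and $p'\ne\pm$. The class $\DM^p_{n,m}$ consists of the languages of type $(n,m,p)$ or lower. A language of type exactly $(n,m,p)$ is thus in $\DM^p_{n,m}$ and in no lower class. In particular it is in neither $\DM^p_{n-1,m}$ nor $\DM^p_{n,m-1}$, when these are defined.\footnote{Other ways of counting shift $n$ or $m$ by one. This is immaterial here, since we realize every type.}

\paragraph*{The right congruence}
For $L\subseteq\Sigma^\omega$, write $x\sim_L y$ if $xw\in L\Leftrightarrow yw\in L$ for all $w\in\Sigma^\omega$. The \emph{rightcon automaton} of $L$ has the classes $[x]$ of $\sim_L$ as states, starts in $[\epsilon]$, and moves from $[x]$ to $[x\sigma]$ on the letter $\sigma$. A language is in \class{IP}, \class{IM} or \class{IT} if it has a parity, Muller or transition-table acceptor, respectively, whose automaton is isomorphic to its rightcon automaton. By the remark above, $\class{IP}\subseteq\class{IM}\subseteq\class{IT}$.

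\section{Informative languages in every Wagner class}
\label{sec:informative}

Fix $n\ge0$ and $m\ge1$. We define a parity acceptor $\A_{n,m}$, leaving its initial state open for now. Figure~\ref{fig:line} shows an example.

Cut $[1..m(n+1)]$ into consecutive intervals $R_1,\dots,R_m$ of $n+1$ states each, called \emph{rows}. If $n>0$, append a row $R_{m+1}$ consisting of the next integer. In either case the last row is a singleton $\{N\}$. For the state $q=\min R_i+j$ of row $R_i$, put
\[
\delta(q,a)=\min R_i,\qquad \delta(q,b)=\min(q+1,N),\qquad \kappa(q)=i+j.
\]
Add a mirror image with rows $R_{-i}=-R_i$, and join the two sides by the row $R_0=\{0\}$. That is, for $q\in[1..N]$ and $\sigma\in\Sigma$, put
\[
\delta(-q,\sigma)=-\delta(q,\sigma),\qquad \kappa(-q)=\kappa(q)+1,\qquad \delta(0,a)=-1,\qquad \delta(0,b)=1,\qquad \kappa(0)=0.
\]
The states of a row are listed by increasing absolute value. For $i\neq0$, let $p_i$ be $+$ if the first state of $R_i$ has an odd color, and $-$ otherwise. Then $p_1=+$, the signs alternate along each side, and $p_{-i}\ne p_i$.

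\begin{figure}[t]
\centering
\begin{tikzpicture}[->,>=stealth,x=1.35cm,font=\small,
  every state/.style={minimum size=7mm,inner sep=0pt}]
\node[state] (z) at (0,0) {$0$};
\foreach \xx in {1,...,5}{
  \node[state] (p\xx) at (\xx,0) {$\xx$};
  \node[state] (m\xx) at (-\xx,0) {$-\xx$};}
\path (z) edge node[above] {$b$} (p1) (z) edge node[above] {$a$} (m1);
\foreach \side in {p,m}{
  \foreach \xx/\yy in {1/2,2/3,3/4,4/5}{
    \path (\side\xx) edge node[above] {$b$} (\side\yy);}
  \path (\side1) edge[loop above] node {$a$} (\side1)
        (\side3) edge[loop above] node {$a$} (\side3)
        (\side5) edge[loop above] node {$a,b$} (\side5);}
\path (p2) edge[bend left=45] node[below] {$a$} (p1)
      (p4) edge[bend left=45] node[below] {$a$} (p3)
      (m2) edge[bend right=45] node[below] {$a$} (m1)
      (m4) edge[bend right=45] node[below] {$a$} (m3);
\foreach \xx/\yy in {-5/4,-4/4,-3/3,-2/3,-1/2,0/0,1/1,2/2,3/2,4/3,5/3}{
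  \node at (\xx,-1.1) {$\yy$};}
\foreach \xx/\yy in {-5.3/-4.7,-4.3/-2.7,-2.3/-0.7,-0.3/0.3,0.7/2.3,2.7/4.3,4.7/5.3}{
  \draw[-] (\xx,-1.4) -- (\yy,-1.4);}
\node at (-5,-1.75) {$(0,1,-)$};
\node at (-3.5,-1.75) {$(1,1,+)$};
\node at (-1.5,-1.75) {$(1,2,-)$};
\node at (0,-1.75) {$(1,2,\pm)$};
\node at (1.5,-1.75) {$(1,2,+)$};
\node at (3.5,-1.75) {$(1,1,-)$};
\node at (5,-1.75) {$(0,1,+)$};
\end{tikzpicture}
\caption{The acceptor $\A_{1,2}$. Below each state is its color, and below each row is the type of the languages accepted from its states.}
\label{fig:line}
\end{figure}

The following is the only computation we need.

\begin{proposition}\label{prop:types}
For $q\in R_i$, the type of $L_q$ is
\[
\begin{cases}
(n,\,m,\,\pm) & \text{if } i=0,\\
(n,\,m+1-|i|,\,p_i) & \text{if } 1\le|i|\le m,\\
(0,\,1,\,p_i) & \text{if } |i|=m+1, \text{ which occurs only for } n>0.
\end{cases}
\]
\end{proposition}

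\begin{proof}
A transition that leaves a row moves away from $0$, so every loop lies in one row $R_k$, with $k\ne0$. Inside a row a run advances one state at a time and can go back only to the first state. Hence the loops of a reachable row are its nonempty initial segments, the one with $j+1$ states being traversed by $(b^ja)^\omega$. Colors increase by one along the row, so these loops form a single chain, with polarity $p_k$ and $|R_k|-1$ alternations. This settles the third case, where no other row is reachable.

In the other two cases the longest chains have $n$ alternations, and there is exactly one in each reachable row $R_k$ with $1\le|k|\le m$. Successive chains of a superchain lie in different rows, so a superchain moves strictly outward along one side. If $i\neq0$, then since the signs alternate, the unique longest superchain takes all $m+1-|i|$ of these rows from $R_i$ outward. If $i=0$, there are two longest superchains, each with $m$ chains, and they begin with the opposite polarities $p_1$ and $p_{-1}$.
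\end{proof}

No two rows have the same type. This is what separates the states.

\begin{proposition}\label{prop:distinct}
If $q\ne q'$ then $L_q\ne L_{q'}$.
\end{proposition}

\begin{proof}
If $q$ and $q'$ are in different rows, their languages have different types, so they differ. If they are in the same row, read $b$'s from both until the one in front has just left the row. The two states reached are in different rows, so their languages differ, and $L_q\ne L_{q'}$ by~\eqref{eq:residual}.
\end{proof}

It remains to choose the initial state.

\begin{theorem}[{\cite[Prop.~11]{AF18}}]\label{thm:informative}
For all $n\ge0$, $m\ge1$ and $p\in\{+,-,\pm\}$, some language $L\subseteq\{a,b\}^\omega$ of type exactly $(n,m,p)$ is in $\class{IP}\cap\class{IM}\cap\class{IT}$.
\end{theorem}

\begin{proof}
Let $\lambda$ be $1$, $-1$ or $0$ according as $p$ is $+$, $-$ or $\pm$. By Proposition~\ref{prop:types}, $L=L_\lambda$ has type $(n,m,p)$. By~\eqref{eq:residual} and Proposition~\ref{prop:distinct}, $x\sim_L y$ iff $\delta(\lambda,x)=\delta(\lambda,y)$. So the part of $\A_{n,m}$ reachable from $\lambda$ is isomorphic to the rightcon automaton of $L$, and $L\in\class{IP}\subseteq\class{IM}\subseteq\class{IT}$.
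\end{proof}

\section{Respective languages in every Wagner class}
\label{sec:respective}

Following~\cite{AF18}, a language $L$ is \emph{respective} of its right congruence if there is a $k_0$ such that $xu^k\sim_L xu^{k+1}$ for all $k>k_0$ and all finite words $x,u$ with $xu^\omega\in L$. It is \emph{non-counting} if this holds without the restriction $xu^\omega\in L$. The respective languages in \class{IP}, \class{IM} and \class{IT} form the classes \class{RP}, \class{RM} and \class{RT}. Our witnesses have the stronger of the two properties.

\begin{theorem}[cf.\ {\cite[Prop.~16]{AF18}}]\label{thm:respective}
The language $L$ constructed in Theorem~\ref{thm:informative} is non-counting. Hence $\class{RP}\cap\class{RM}\cap\class{RT}$ contains a language over $\{a,b\}$ of every type.
\end{theorem}

\begin{proof}
Each letter acts as a nondecreasing map of $[1..N]$ into itself, hence also of $[-N..{-1}]$ into itself, and it sends $0$ to $-1$ or $1$. So each letter, and therefore each word $u$, acts as a nondecreasing map on $[-N..N]$. The sequence $\delta(\lambda,xu^k)$, for $k=0,1,2,\dots$, is an orbit of this map. It is thus monotone, and it is constant once two successive terms agree. As there are $2N+1$ states, $\delta(\lambda,xu^k)=\delta(\lambda,xu^{k+1})$ for all $k\ge2N$, and so $xu^k\sim_L xu^{k+1}$.
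\end{proof}

\section{Discussion}
\label{sec:discussion}

We have obtained the theorem of Angluin and Fisman, for all three values of $p$, from a list of the loops of one automaton and the order on its states. The witnesses are non-counting as well as informative. The place of non-counting languages in the Wagner hierarchy was studied earlier by Selivanov~\cite{Selivanov08}. As in~\cite{AF18}, the classes considered here are those given by the triples $(n,m,p)$, and not their further subdivision into Wadge degrees when $p=\pm$ (see~\cite[Sec.~4]{Finkel01}).

Using Wagner's invariance to separate the states saves repeating work, but Proposition~\ref{prop:distinct} can also be checked without it, in a way closer to~\cite{AF18}. The sinks $N$ and $-N$ accept everything or nothing. No other state does, since every other state reaches both an accepting and a rejecting loop. So $N-|q|$ is the least $k$ for which $\{w\mid b^kw\in L_q\}$ is $\emptyset$ or $\Sigma^\omega$. Thus $L_q$ determines $|q|$, and for $q\neq0$ the languages $L_q$ and $L_{-q}$ are complements of each other.

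\end{document}
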